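# When does a confidence interval for the area under the curve cover the algorithm? A sharp trade-off between regret and training uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual confidence intervals for the area under the receiver operating characteristic curve (AUC) account only for the randomness of the test set. Kampf et al. showed that the randomness of the training set is negligible for logistic regression in fixed dimension, and asked about algorithms from machine learning. We determine when it can be negligible uniformly in the data distribution. For every model class of dimension $d$ we construct an algorithm that, from $m$ training observations, comes within $O(K\sqrt{d/m})$ of the best AUC in the class. Its AUC, averaged over random seeds, has standard deviation $O(1/(\sqrt m\log K))$, whatever the dimension and the distribution. DeLong's interval then covers the expected AUC of the algorithm with a deficit of order $1/\log^2K$. We prove that no algorithm can improve these orders in general. Thus uniform validity is incompatible with the optimal learning rate, but it can be bought with an arbitrarily slowly growing factor in that rate.

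**Keywords** Area under the curve (AUC), confidence interval, machine learning, training variability, uniform coverage

**2010 MSC** 62G15, 62H30, 68Q32

## 1 Introduction

A classification algorithm is commonly judged by fitting it to $m$ training observations and computing the AUC on $n$ test observations. The confidence interval reported with this number, for example that of DeLong et al. [8], refers to the one model that was fitted. The conclusion drawn from it is often about the algorithm. That conclusion is justified only if another training set would have led to nearly the same AUC. When $m$ and $n$ are comparable, the difference has to be $o(m^{-1/2})$. Nadeau & Bengio [13] stressed how misleading it can be to ignore this source of variation.

Kampf et al. [11] proved that it may be ignored in a correctly specified logistic regression model with fixed dimension and fixed parameter. In their Section 6 they ask whether the old intervals remain valid for neural nets, random forests and support vector machines. As a target for such algorithms they suggest the average AUC over independent repetitions of the study.

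The available theory leaves this question open. Williamson et al. [19] and Escanciano & Terschuur [9] admit flexible learners, but need them to converge so fast that the entire loss in AUC is $o(n^{-1/2})$. For a class of dimension $d$ this loss can be of order $\sqrt{d/m}$. Stability conditions lead to limit theorems for cross-validation, with either a random target [3] or additional variance terms [2]. Concentration of the excess risk is known for convex problems [6, 18], whereas the AUC is neither a convex nor a continuous function of the score. For an algorithm treated as a black box, Luo & Barber [12] showed that little can be inferred unless the total sample is many times larger than $m$.

We solve the problem in its uniform form. We ask which algorithms make the old interval valid for all data distributions at once, and how well such algorithms can learn. Suppose that the expected loss in AUC may exceed the optimal order $\sqrt{d/m}$ by a factor $K$. Then the smallest possible worst-case deficit in coverage is of order

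$$\frac1{\log^2K}.$$

The upper bound holds for every class of finite dimension. It needs no correct specification, smoothness, margin condition or unique best model. The lower bound holds for every algorithm, and it matches the upper bound whenever the class can separate about $d$ points.

The main step is a bound on the fluctuation of the AUC that does not depend on $d$. We know of no earlier bound of this kind, even of order $m^{-1/2}$, for a rate-optimal learner over an arbitrary Vapnik–Chervonenkis (VC) class. It is obtained by adding label noise whose level is spread over many scales.

Several ingredients are borrowed. Predicting with the difference of two optimal values comes from online learning [5, 14]. Gibbs distributions were applied to the AUC in [15]. The stabilizing effect of subsampling is the subject of [16], and the linearization of a cross-validation score follows the idea of [3]. The choice of the noise level is a version of the logarithmic cutoff familiar from analysis.

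Section 2 fixes the notation. Section 3 contains the algorithms and the results, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Preliminaries

Let $(X,I)$ have distribution $P$ on $\mathcal X\times\{0,1\}$, where $\mathcal X$ is any measurable space. The training set $(X_{1,i},I_{1,i})$, $i\le m$, and the test set $(X_{2,i},I_{2,i})$, $i\le n$, consist of independent copies of $(X,I)$. We fix $\alpha\in(0,1)$, $\pi_0\in(0,1/2]$ and $\kappa\ge1$, and assume

$$\kappa^{-1}\le m/n\le\kappa .$$

Let $\mathcal P$ be the set of all $P$ whose prevalence $\pi=\mathbb P(I=1)$ lies in $[\pi_0,1-\pi_0]$. Nothing else is assumed about $P$.

A *comparison rule* is a measurable function $h:\mathcal X^2\to[-1,1]$ with $h(x,x')=-h(x',x)$. With an independent copy $(X',I')$ of $(X,I)$, its AUC is

$$A(h)=\tfrac12+\tfrac12\,\mathbb E[h(X,X')\mid I=0,\ I'=1].$$

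A score $f:\mathcal X\to\mathbb R$ defines the rule $h_f(x,x')=\operatorname{sgn}(f(x')-f(x))$, and $A(h_f)$ is the usual AUC. A list of scores $f_1,\dots,f_B$ defines the rule $B^{-1}\sum_i h_{f_i}$. This describes the practice of running a method with several seeds on the same data and reporting the mean AUC. A general comparison rule can be turned by QuickSort into a random ranking of the test set with the same expected empirical AUC [1].

Suppose the test set contains $n_0$ controls and $n_1$ cases. Form the $n_0\times n_1$ array with entries $(1+h(X_{2,i},X_{2,j}))/2$, where $i$ is a control and $j$ is a case. Its mean is the empirical AUC $\hat A$. Let $s_0^2$ and $s_1^2$ be the sample variances of its row means and column means. DeLong's variance estimator is

$$S^2=n\,(s_0^2/n_0+s_1^2/n_1).$$

If $\min(n_0,n_1)<2$, put $\hat A=1/2$ and $S=0$. The quantity estimated by $S^2$ is

$$\sigma^2(h)=\frac{\operatorname{Var}(a_0(X)\mid I=0)}{1-\pi}+\frac{\operatorname{Var}(a_1(X)\mid I=1)}{\pi},$$

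where

$$a_0(x)=\tfrac12+\tfrac12\mathbb E[h(x,X)\mid I=1],\qquad a_1(x)=\tfrac12+\tfrac12\mathbb E[h(X,x)\mid I=0].$$

With $z$ the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$, put

$$CI_\tau=\Big[\hat A-z\frac{\max(S,\tau)}{\sqrt n},\ \hat A+z\frac{\max(S,\tau)}{\sqrt n}\Big],\qquad\tau\ge0.$$

So $CI_0$ is DeLong's interval. An arbitrarily small floor $\tau>0$ is used for statements about all $P$. It is needed even for a fixed score, because $CI_0$ may shrink to a point when the AUC is very close to one.

An *algorithm* maps the training set and an independent seed measurably to a comparison rule $\hat h$. The interval is computed from $\hat h$ on the test set. The *AUC of the algorithm* is

$$\bar A=\mathbb E\,A(\hat h).$$

Up to an exponentially small term this equals $\mathbb E\hat A$, the target suggested in [11]. The *regret* with respect to a class $\mathcal F$ of scores is $A_{\mathcal F}-\bar A$, where $A_{\mathcal F}=\sup_{f\in\mathcal F}A(h_f)$.

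## 3 Theoretical results

There are two settings, each with a parameter $d\ge1$. They restrict the class of scores and leave the distribution free.

**Model A.** The class $\mathcal F$ is countable, and the sets $\{(x,x'):f(x)<f(x')\}$, $f\in\mathcal F$, have VC dimension at most $d$.

**Model B.** The class $\mathcal F$ has at most $2^d$ elements, and $d\le m^{1-\eta}$ for a fixed $\eta\in(0,1)$.

Countability only serves to avoid questions of measurability. Model B is a special case of Model A. Under Model A our algorithm returns a general comparison rule, while under Model B each run returns a member of $\mathcal F$. The positive constants $c,C$ may change from line to line and depend only on $\alpha,\pi_0,\kappa,\eta$.

Choose $K$ with

$$e^4\le K\le(m/d)^{1/3},\tag{1}$$

and put

$$N=\lfloor m/2\rfloor,\qquad q=1/K,\qquad r=qN,\qquad L=\tfrac12\log K.$$

Let $\omega$ be the symmetric triangular probability density on $[-L,0]$. Split the training set into the pairs

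$$V_l=(X_{1,2l-1},X_{1,2l}),\qquad D_l=I_{1,2l}-I_{1,2l-1},\qquad l=1,\dots,N.$$

Both algorithms use a symmetric probability measure $\mu$ on $[-1,1]$ and an odd function $\rho$ with $|\rho|\le1$, specified below. They begin with the same three steps.

1. Draw $t$ such that $\log t$ has density $\omega$, and draw $j$ uniformly from $\{1,\dots,N\}$.
2. Select each pair independently with probability $q$. An unselected pair gets the weight $\zeta_l=0$. A selected pair gets an independent weight $\zeta_l$ with distribution $(1+tD_l\rho(\zeta))\,\mu(d\zeta)$.
3. Form the criterion $H^{(j)}(f)=\sum_{l\ne j}\zeta_l\,h_f(V_l)$.

*Under Model A*, let $\mu$ be uniform on $\{-1,1\}$ and let $\rho(\zeta)=\zeta$. A selected case–control pair thus keeps its true orientation with probability $(1+t)/2$. The output is

$$\hat h(v)=\frac12\,\mathbb E\Big[\sup_{f\in\mathcal F}\big(H^{(j)}(f)+h_f(v)\big)-\sup_{f\in\mathcal F}\big(H^{(j)}(f)-h_f(v)\big)\ \Big|\ \text{training set}\Big].$$

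*Under Model B*, let $\mu$ be uniform on $[-1,1]$ and put $k=\lceil 3/(2\eta)\rceil$. Let $\rho$ be the component of $\zeta$ orthogonal in $L^2(\mu)$ to $\zeta^3,\zeta^5,\dots,\zeta^{2k-1}$, scaled to have supremum norm one. A run consists of Steps 1–3 followed by drawing $f\in\mathcal F$ with probability proportional to $\exp(\gamma H^{(j)}(f))$, where $\gamma=\sqrt{d/r}$. The output is a list of $B=\lceil m\log^2K\rceil$ independent runs on the same training set. Here $\bar A$ is also the expected AUC of a single run.

**Theorem 1.** *Assume Model A or Model B, and let $K$ satisfy (1). For every $P\in\mathcal P$ the algorithm above satisfies*

$$A_{\mathcal F}-\bar A\le CK\sqrt{\frac dm},\qquad \operatorname{Var}A(\hat h)\le\frac{C}{m\log^2K}.\tag{2}$$

*Moreover, for every $\tau>0$, with a constant that also depends on $\tau$,*

$$\inf_{P\in\mathcal P}\mathbb P(\bar A\in CI_\tau)\ge1-\alpha-\frac{C_\tau}{\log^2K}.\tag{3}$$

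For the converse, say that $\mathcal F$ *separates* a finite set of points if, for each subset, some $f\in\mathcal F$ scores all its members strictly above all the remaining points.

**Theorem 2.** *There are $c,\tau_0>0$ and $n_*$, depending only on $\alpha$ and $\kappa$, with the following property. Let $\mathcal F$ separate $2d_0$ points, where $d_0\ge1$. Let $n\ge n_*$, $K\ge2$ and $K\sqrt{d_0/m}\le1/16$. Take any algorithm whose regret is at most $K\sqrt{d_0/m}$ for all $P\in\mathcal P$. Then there is a distribution with prevalence $1/2$ under which*

$$\operatorname{Var}A(\hat h)\ge\frac c{m\log^2K},\qquad \mathbb P(\bar A\in CI_\tau)\le1-\alpha-\frac c{\log^2K}\quad\text{for all }\tau\in[0,\tau_0].\tag{4}$$

*If the algorithm always returns a single score, (4) holds with $\log^2K$ replaced by $1$.*

Both theorems, and the following corollaries, are proved in Appendix A.

The logarithm has a simple heuristic explanation. Suppose there are only two rankings, the first is better by $u$, and the algorithm prefers it with probability $s(u)$. The training set determines $u$ up to $m^{-1/2}$, so the AUC fluctuates by about $u\,s'(u)/\sqrt m$. To keep this below $\varepsilon/\sqrt m$, the function $s$ may grow no faster than $\varepsilon\log u$. It then needs a range of $u$ whose endpoints differ by a factor $e^{c/\varepsilon}$. Theorem 1 shows that in an arbitrary class, randomizing the single number $t$ has this effect in all directions at once.

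Let $\delta(K)$ be the infimum, over all algorithms with regret at most $K\sqrt{d/m}$ throughout $\mathcal P$, of the worst-case deficit

$$1-\alpha-\inf_{P\in\mathcal P}\mathbb P(\bar A\in CI_\tau).$$

**Corollary 1.** *Assume Model A, and let $\mathcal F$ separate $2d_0$ points with $d_0\ge c_0d$. Fix $\tau\in(0,\tau_0]$. With constants that may also depend on $c_0$ and $\tau$,*

$$\frac c{\log^2K}\le\delta(K)\le\frac C{\log^2K}\qquad\text{for }n\ge n_*\text{ and }K_0\le K\le\tfrac1{16}\sqrt{m/d}.$$

In this range, uniform asymptotic validity is therefore possible if and only if $K\to\infty$. The next statement is the counterpart of Theorem 1 in [11].

**Corollary 2.** *Let $\mathcal F$, $d$, $K$ and $P\in\mathcal P$ depend on $n$ in any way, subject to the assumptions of Theorem 1 and $K\to\infty$. If $\sigma(\hat h)$ is bounded away from zero in probability, then*

$$\sqrt n\cdot\frac{\hat A-\bar A}{S}\to\mathcal N(0,1)$$

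*in distribution.*

Call an algorithm *universally consistent* if, for every fixed $P$ with $0<\pi<1$, its AUC $\bar A$ converges to the largest AUC of any score.

**Corollary 3.** *Let $\mathcal X=\mathbb R^p$ and $\tau\in(0,\tau_0]$. There is a universally consistent algorithm, each run of which returns a neural net, whose worst-case deficit is $O(1/\log^2n)$. Every universally consistent algorithm has worst-case deficit at least $c/\log^2n$ for all sufficiently large $n$.*

## 4 Examples

For linear scores on $\mathbb R^p$, $p\ge2$, with rational coefficients, Model A holds with $d=p$. The unit vectors are separated, so Corollary 1 applies. The unfavourable distributions in the proof of Theorem 2 are then logistic regression models. This agrees with [11], where the design and the parameter are held fixed as $n$ grows.

A neural net, tree ensemble or kernel expansion that is stored in $d$ bits belongs to a fixed class with at most $2^d$ elements. Model B therefore covers these families, with $d$ as large as $m^{1-\eta}$.

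The randomization cannot be dispensed with. Maximizing the training AUC gives regret $O(\sqrt{d/m})$ [7], but the fluctuation of the resulting AUC can be as large as the regret.

**Proposition 1.** *Let $d\to\infty$ and $d=o(m)$. There are classes of $2^d+1$ scores and distributions with prevalence $1/2$ for which the maximizer of the training AUC satisfies $|A(\hat h)-\bar A|\ge c\sqrt{d/m}$ almost surely, for all large $m$. In particular, $\mathbb P(\bar A\in CI_\tau)\to0$ for every fixed $\tau\ge0$.*

This is proved in Appendix B.

## 5 Discussion and outlook

In the uniform sense, the question of [11] has the following answer. The old interval is not valid for a method that returns one score and learns even a two-point problem. Averaging over seeds does not make it valid as long as the method attains the optimal rate. Once an arbitrarily slowly growing factor in the rate is conceded, every class of dimension $o(m)$ can be learned in such a way that the interval is valid.

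The proof of (2) uses only that the units $(V_l,D_l)$ are independent and identically distributed, that $|D_l|\le1$, and that performance is measured by $\mathbb E[D\,h(V)]$. With $V=X$ and $D=2I-1$ it gives the same bounds for the accuracy of randomized classifiers.

Our algorithms require exact maximization or Gibbs sampling over $\mathcal F$, and the constants have not been optimized. We make no claim about their computational cost or their behaviour in small samples. It would be useful to know whether label noise on many scales has the same effect on gradient training.

The unfavourable distribution in Theorem 2 depends on the sample size. Whether a particular implementation of a forest or a net has negligible training uncertainty at one fixed distribution is a separate question, which is not decided here. Finally, our intervals are for $\bar A$. We do not claim that they cover $A_{\mathcal F}$, which may be much further away than their length.

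## A Proofs for Section 3

We first deal with the test set and deduce the corollaries from the theorems. Three further lemmata then lead to Theorem 1, and Theorem 2 is proved last.

Let $Z\sim\mathcal N(0,1)$ and $g(x)=\mathbb P(|Z+x|\le z)$. This function is smooth, even and strictly decreasing in $|x|$, with $g''(0)<0$. Hence

$$1-\alpha-Cx^2\le g(x)\le1-\alpha-c\min(x^2,1).\tag{5}$$

**Lemma 1.** *Let $h$ be a fixed rule, $P\in\mathcal P$ and $\sigma=\sigma(h)$. Then*

$$\sqrt n\,(\hat A-A(h))=\frac1{\sqrt n}\sum_{i=1}^n\varphi(X_{2,i},I_{2,i})+R,\qquad \mathbb ER^2\le\frac Cn,\qquad\mathbb E(S^2-\sigma^2)^2\le\frac Cn,\tag{6}$$

*where $\varphi$ is centred, bounded by $1/\pi_0$ and has variance $\sigma^2$. If $\sigma\ge\sigma_0>0$, then for all $b\in\mathbb R$ and $\tau\ge0$,*

$$\Big|\mathbb P\big(A(h)-b/\sqrt n\in CI_\tau\big)-\mathbb P\big(|\sigma Z+b|\le z\max(\sigma,\tau)\big)\Big|\le C_{\sigma_0}n^{-1/3}.\tag{7}$$

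**Proof of Lemma 1.** The event $\min(n_0,n_1)<\max(2,\pi_0n/2)$ has probability at most $Ce^{-cn}$. All variables involved are polynomially bounded in $n$, so this event may be discarded.

Given the labels, the two-sample Hoeffding decomposition reads

$$\hat A-A(h)=\frac1{n_0}\sum_{I_{2,i}=0}\big(a_0(X_{2,i})-A(h)\big)+\frac1{n_1}\sum_{I_{2,i}=1}\big(a_1(X_{2,i})-A(h)\big)+R',$$

where $R'$ has second moment at most $1/(n_0n_1)$. Replacing the denominators by $n(1-\pi)$ and $n\pi$ causes an error with second moment $O(n^{-2})$. This gives the expansion.

Each row mean differs from the corresponding value of $a_0$ by $O(n^{-1/2})$ in $L^2$, and likewise for the column means and $a_1$. All these numbers lie in $[0,1]$. Hence $s_0^2$ and $s_1^2$ are within $O(n^{-1/2})$ in $L^2$ of the two conditional variances, which proves the last bound in (6).

If $\sigma\ge\sigma_0$, Chebyshev's inequality shows that $|R|$ and $|S-\sigma|$ are at most $n^{-1/3}$ outside an event of probability $C_{\sigma_0}n^{-1/3}$. The Berry–Esseen theorem now gives (7). □

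**Proof of Corollary 1.** Apply Theorem 1 with $K^{2/3}$ in place of $K$. If $K_0$ is large, (1) holds and the regret is at most $K\sqrt{d/m}$. This gives the upper bound.

A separated set of $2d_0$ points contains $d_0$ shattered pairs, so $d_0\le d$. Theorem 2 with $K\sqrt{d/d_0}$ in place of $K$ gives the lower bound. □

**Proof of Corollary 2.** By (2), $\sqrt n(A(\hat h)-\bar A)\to0$ in probability. Apply (6) and the Berry–Esseen theorem conditionally on $\hat h$, and then use Slutsky's theorem. □

**Proof of Corollary 3.** Enumerate the nets with one sigmoidal hidden layer and rational weights. They are dense in $L^1$ of every probability measure on $\mathbb R^p$ (see [10]; rational weights suffice by dominated convergence). Let $\mathcal F$ consist of the first $2^d$ of them, with $d=\lfloor\sqrt m\rfloor$. For large $m$ use Model B with $K=m^{1/6}$. The regret tends to zero, and (3) gives the asserted deficit.

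Put $f_*(x)=\mathbb P(I=1\mid X=x)$. Then

$$4\pi(1-\pi)\big(A(h)-\tfrac12\big)=\mathbb E\big[(f_*(X')-f_*(X))\,h(X,X')\big].$$

So $f_*$ has the largest AUC, and $\pi(1-\pi)(A(h_{f_*})-A(h_f))\le\mathbb E|f(X)-f_*(X)|$. Universal consistency follows.

For the converse take $d_0=1$ and $K=\sqrt m/16$. The proof of Theorem 2 then uses the regret bound $1/16$ only at two fixed distributions. A universally consistent algorithm satisfies it there for all large $m$. □

We now prepare the proof of Theorem 1. Put $W_l=(V_l,D_l)$ and $W=(W_1,\dots,W_N)$, and let $(V,D)$ be a generic pair. Define

$$G(h)=\mathbb E[D\,h(V)]=4\pi(1-\pi)\big(A(h)-\tfrac12\big),\qquad G_*=\sup_{f\in\mathcal F}G(h_f).$$

Let $\lambda=\int\zeta\rho(\zeta)\,\mu(d\zeta)$. Under Model A we have $\lambda=1$. Under Model B, $\lambda$ is positive and depends only on $\eta$.

Write $\mathbb E_t$ for expectation with the value of $t$ fixed, and put $H(f)=\sum_{l=1}^N\zeta_lh_f(V_l)$. Define

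$$\Psi=\sup_fH(f)\quad\text{under Model A},\qquad \Psi=\frac1\gamma\log\sum_fe^{\gamma H(f)}\quad\text{under Model B}.$$

Let $\Psi^{j}(v,\zeta)$ be the value of $\Psi$ when $(V_j,\zeta_j)$ is replaced by $(v,\zeta)$. It is convex and 1-Lipschitz in $\zeta$. Its value $\Psi^{-j}$ at $\zeta=0$ does not depend on $v$. Put

$$h_t^j(v)=\mathbb E_t\Big[\int\big(\Psi^j(v,\zeta)-\Psi^{-j}\big)\rho(\zeta)\,\mu(d\zeta)\ \Big|\ W\Big],\qquad \bar h_t(v)=\mathbb E\,h^j_t(v),$$

$$e_t(v)=\mathbb E_t\int\big(\Psi^j(v,\zeta)-\Psi^{-j}\big)\,\mu(d\zeta).$$

Reversing the pair $v$ has the same effect as changing the sign of $\zeta$. Thus $h^j_t$ is a comparison rule, and it does not depend on $W_j$. Jensen's inequality and the Lipschitz property give $0\le e_t\le1$.

The variable $F_t=\mathbb E_t[\Psi\mid W]$ is a polynomial in $t$. Differentiating the product distribution of the weights and using $\int\rho\,d\mu=0$, we obtain the basic identity

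$$\frac{d}{dt}F_t=q\sum_{j=1}^ND_j\,h_t^j(V_j).\tag{8}$$

The right-hand side is a multiple of a leave-one-out cross-validation score. We also have

$$\mathbb E[F_t\mid W_j]=\mathbb E_t\Psi^{-j}+q\big(e_t(V_j)+tD_j\bar h_t(V_j)\big).\tag{9}$$

For a square integrable function $Y$ of $N$ independent variables, let $Y=\sum_JY_J$ be its orthogonal Hoeffding decomposition, indexed by $J\subseteq\{1,\dots,N\}$. We write $\|\cdot\|$ for the $L^2$-norm. Put $U_l=(V_l,\zeta_l)$ if the $l$-th pair is selected, and $U_l=*$ otherwise.

**Lemma 2.** *Fix $t$. If $Y$ is a square integrable function of $U_1,\dots,U_N$, then*

$$\big\|(\mathbb E_t[Y\mid W])_J\big\|^2\le q^{|J|}\,\|Y_J\|^2\qquad\text{for all }J.$$

**Proof of Lemma 2.** Selection is independent of the data. For a function $Y$ of $U_1$ alone this gives

$$\operatorname{Var}\mathbb E_t[Y\mid W_1]=q^2\operatorname{Var}\mathbb E_t[Y\mid W_1,\text{selected}]\le q^2\operatorname{Var}(Y\mid\text{selected})\le q\operatorname{Var}Y.$$

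So in one coordinate the conditional expectation preserves constants, and it maps centred functions to centred functions with norm at most $\sqrt q$. The couples $(W_l,U_l)$ are independent. Hence the conditional expectation given $W$ is the tensor product of these operators, and the claim follows. □

From now on, integrals in $t$ run over $[K^{-1/2},1]$.

**Lemma 3.** *Put $\psi(t)=\mathbb EF_t$. There is a number $\Delta\le C\sqrt{dr}$ such that*

$$0\le\psi(t)-rt\lambda G_*\le\Delta,\qquad\int\mathbb E\,e_t(V)\,\frac{dt}{t^2}\le\frac{\sqrt K\,\Delta}{r}.\tag{10}$$

**Proof of Lemma 3.** We have $\mathbb E_tH(f)=rt\lambda G(h_f)$ and $\Psi\ge H(f)$ for every $f$. This gives the first inequality.

We use the following standard bound [4, Section 13.3]. For a class of sets $E$ of VC dimension at most $d$, arbitrary points $v_1,\dots,v_s$ and independent random signs $\epsilon_l$,

$$\mathbb E\sup_E\Big|\sum_{l\le s}\epsilon_l\mathbf 1_E(v_l)\Big|\le C\sqrt{ds}.$$

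Each $h_f$ is a difference of indicators from two such classes. By symmetrization and $|\zeta_l|\le1$,

$$\mathbb E_t\sup_f\big(H(f)-\mathbb E_tH(f)\big)\le2\,\mathbb E\sup_f\sum_{l\text{ selected}}\epsilon_lh_f(V_l)\le C\sqrt{dr}.$$

Under Model B, $\Psi$ exceeds $\max_fH(f)$ by at most $d/\gamma=\sqrt{dr}$. This proves the second inequality.

Next we show

$$\sum_j(\Psi-\Psi^{-j})\le\Psi.\tag{11}$$

Under Model A the supremum is attained, since $H$ takes finitely many values. Let $Q$ be the point mass at a maximizer. Under Model B let $Q$ be proportional to $e^{\gamma H}$. In both cases

$$\Psi-\Psi^{-j}\le\zeta_j\int h_f(V_j)\,Q(df),$$

in the second case by Jensen's inequality. The sum of the right-hand sides is $\int H\,dQ\le\Psi$, which proves (11).

By (8), $\psi'(t)=rG(\bar h_t)$. Taking expectations in (11) and using (9), we find

$$r\,\mathbb E\,e_t(V)\le\psi(t)-t\psi'(t)=-t^2\,\big(\psi(t)/t\big)'.$$

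Divide by $t^2$ and integrate. The terms $r\lambda G_*$ cancel between the two endpoints, and the last inequality of (10) follows. □

**Lemma 4.** *Put $h^j=\int h_t^j\,\omega(\log t)\,dt/t$ and $\tilde h=N^{-1}\sum_jh^j$. Then*

$$\mathbb E\,G(\tilde h)\ge\lambda G_*-CK\sqrt{d/m},\qquad\operatorname{Var}G(\tilde h)\le\frac C{NL^2}.$$

**Proof of Lemma 4.** We omit the argument $\log t$ of $\omega$ and $\omega'$. Since $L\ge2$,

$$|\omega-\omega'|\le\frac4L,\qquad\int|\omega'|\,\frac{dt}t=\frac4L,\qquad\int(\omega-\omega')\,\frac{dt}t=1,\qquad\int\frac{dt}{t^2}\le\sqrt K.\tag{12}$$

We expand the cross-validation score $\Gamma=N^{-1}\sum_jD_jh^j(V_j)$ in two ways and compare the results. For a fixed function $\chi$ write

$$\mathbb M(\chi)=\frac1N\sum_j\big(\chi(W_j)-\mathbb E\chi(W_j)\big).$$

*First expansion.* Let $\bar h=\int\bar h_t\,\omega\,dt/t$. Then

$$\Gamma=G(\tilde h)+\mathbb M\big(D\bar h(V)\big)+\frac1N\sum_j\xi_j,\qquad\xi_j=D_j(h^j-\bar h)(V_j)-G(h^j-\bar h).\tag{13}$$

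In particular $\mathbb E\Gamma=\mathbb EG(\tilde h)$.

The only nonzero Hoeffding components of $\xi_j$ have index $J\cup\{j\}$ with $J\ne\emptyset$ and $j\notin J$. Such a component has squared norm at most $\int\|(h^j(v))_J\|^2\,\mathbb P(V\in dv)$.

For fixed $v$ and $t$, the variable $h_t^j(v)$ is the conditional expectation of a function of the $U_l$ that is bounded by one. Lemma 2 gives

$$\sum_{J\ne\emptyset}(|J|+1)\,\|(h^j_t(v))_J\|^2\le\max_{i\ge1}\,(i+1)q^i=2q.$$

By Jensen's inequality the same bound holds for $h^j(v)$. Orthogonality and the Cauchy–Schwarz inequality now yield

$$\Big\|\sum_j\xi_j\Big\|^2=\sum_J\Big\|\sum_{j\in J}(\xi_j)_J\Big\|^2\le\sum_j\sum_{J\ni j}|J|\,\|(\xi_j)_J\|^2\le2qN.\tag{14}$$

*Second expansion.* The density $\omega$ vanishes at both endpoints. So (8) and integration by parts give

$$\Gamma=\frac1r\int(\omega-\omega')\,F_t\,\frac{dt}{t^2}.\tag{15}$$

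Taking expectations and using (10) and (12), we get

$$\mathbb EG(\tilde h)\ge\lambda G_*-\frac{4\sqrt K\Delta}{Lr}\ge\lambda G_*-CK\sqrt{d/m}.$$

This is the first assertion.

For fixed $t$, the Efron–Stein inequality [4, Theorem 3.1] gives $\operatorname{Var}\Psi\le\sum_j\mathbb E_t(\Psi-\Psi^{-j})^2\le r$. By (9) and Lemma 2,

$$F_t=\psi(t)+r\,\mathbb M\big(e_t(V)+tD\bar h_t(V)\big)+R_t,\qquad\|R_t\|\le q\sqrt r,\tag{16}$$

where $R_t$ collects the components of order at least two.

*Comparison.* Insert (16) into (15). The part of the linear term that contains $\omega\,\bar h_t$ is exactly $\mathbb M(D\bar h(V))$, so it cancels against the same term in (13). What remains is

$$\begin{aligned}G(\tilde h)-\mathbb EG(\tilde h)={}&-\mathbb M\Big(D\int\omega'\,\bar h_t(V)\,\frac{dt}t\Big)+\mathbb M\Big(\int(\omega-\omega')\,e_t(V)\,\frac{dt}{t^2}\Big)\\&+\frac1r\int(\omega-\omega')\,R_t\,\frac{dt}{t^2}-\frac1N\sum_j\xi_j .\end{aligned}$$

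The first term has norm at most $4/(L\sqrt N)$ by (12).

For the second term use $e_t^2\le e_t$, the Cauchy–Schwarz inequality in $t$, and (10). Its norm is at most

$$\frac4{L\sqrt N}\Big(\frac{K\Delta}r\Big)^{1/2}\le\frac C{L\sqrt N}\Big(\frac{K^3d}{N}\Big)^{1/4}\le\frac C{L\sqrt N},$$

where the last step uses (1).

By (16), the third term has norm at most $4\sqrt K\,q/(L\sqrt r)=4/(L\sqrt N)$. By (14), the fourth has norm at most $\sqrt2\,e^{-L}/\sqrt N\le1/(L\sqrt N)$. Adding the four bounds proves the second assertion. □

**Proof of Theorem 1.** Under Model A we have $\hat h=\tilde h$ and $\lambda=1$. Since $4\pi(1-\pi)\ge2\pi_0$, Lemma 4 gives (2).

Under Model B let $Q^{(j)}$ be proportional to $e^{\gamma H^{(j)}}$. Then

$$\Psi^j(v,\zeta)-\Psi^{-j}=\frac{\Lambda(\gamma\zeta)}\gamma,\qquad\Lambda(x)=\log\int e^{xh_f(v)}\,Q^{(j)}(df).$$

On the complex disc $|x|\le1/2$ the integral differs from one by at most $e^{1/2}-1<2/3$. So $\Lambda$ is holomorphic there and bounded by $2$. For real $x$ we also have $|\Lambda(x)|\le|x|$. By Cauchy's estimates, $\Lambda$ therefore differs from its Taylor polynomial of degree $2k$ by at most $C|x|^{2k+1}$ for all real $x$.

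Integration against $\rho\,d\mu$ annihilates every term of this polynomial except the linear one, and $\Lambda'(0)=\int h_f(v)\,Q^{(j)}(df)$. With $h^\circ=\mathbb E[\hat h\mid W]$ it follows that

$$\sup_v|\tilde h(v)-\lambda h^\circ(v)|\le C\gamma^{2k}\le C/m,$$

because $\gamma^2=Kd/N\le3(d/m)^{2/3}\le3m^{-2\eta/3}$. Moreover $\operatorname{Var}(G(\hat h)\mid W)\le1/B$. So Lemma 4 gives (2) in this case too.

For (3), condition on $\hat h$, and put $b=\sqrt n(A(\hat h)-\bar A)$ and $\sigma_0=z\tau\sqrt\alpha/2$. If $\sigma(\hat h)\ge\sigma_0$, then (5) and (7) show that the conditional coverage is at least $1-\alpha-C_\tau(b^2+n^{-1/3})$. If $\sigma(\hat h)<\sigma_0$, then by (6) and Chebyshev's inequality the conditional probability of missing $\bar A$ is at most

$$\frac{4\sigma_0^2+2b^2+C/n}{z^2\tau^2}\le\alpha+C_\tau(b^2+n^{-1}).$$

Take expectations. Both $\mathbb Eb^2$ and $n^{-1/3}$ are at most $C/\log^2K$, which proves (3). □

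**Proof of Theorem 2.** Let $x_1,\dots,x_{2d_0}$ be separated. For $\theta\in\{-1,1\}^{d_0}$ put $\theta(x_{2l-1})=\theta_l$ and $\theta(x_{2l})=-\theta_l$. For $0\le u\le1/2$ let $P_{\theta,u}$ be the distribution under which $X$ is uniform on these points and

$$\mathbb P(I=1\mid X)=\tfrac12\big(1+u\,\theta(X)\big).$$

The prevalence is $1/2$, and antisymmetry gives

$$A(h)=\tfrac12+u\,T_\theta(h),\qquad T_\theta(h)=\mathbb E[\theta(X')\,h(X,X')].$$

The functional $T_\theta$ does not depend on $u$. Its largest value is $1/2$, and this value is attained in $\mathcal F$. Let $M_\theta(u)$ be the expectation of $T_\theta(\hat h)$ under $P_{\theta,u}$. It is a polynomial in $u$. Put

$$u_1=\tfrac1{10}\sqrt{d_0/m},\qquad u_2=8K\sqrt{d_0/m}\le\tfrac12.$$

*Step 1: the two ends.* The regret bound at $P_{\theta,u_2}$ gives $M_\theta(u_2)\ge3/8$ for every $\theta$. This is the only use of that bound.

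At $u_1$ we argue as in Assouad's lemma [17, Chapter 2]. We have $T_\theta(h)=d_0^{-1}\sum_l\theta_ly_l(h)$, where

$$y_l(h)=\tfrac12\,\mathbb E[h(X,x_{2l-1})-h(X,x_{2l})]\in[-1,1].$$

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence per observation is

$$\frac{u_1}{d_0}\log\frac{1+u_1}{1-u_1}\le\frac{3u_1^2}{d_0}.$$

By Pinsker's inequality the two training sets are within total variation distance $\sqrt{3/200}<1/8$. Pairing the sign vectors along each coordinate shows that the average of $M_\theta(u_1)$ over $\theta$ is at most $1/8$.

Fix a $\theta$ with $M_\theta(u_1)\le1/8$ and drop it from the notation. Let $u_0$ be the largest point of $[u_1,u_2]$ with $M(u_0)=1/8$. Then $M\ge1/8$ on $[u_0,u_2]$.

*Step 2: the AUC cannot be concentrated all along the way.* Divide $[u_0,u_2]$ by points $u_0=w_0<\dots<w_s=u_2$ with spacing $1/(4\sqrt m)$, except for a possibly shorter last step. Between neighbouring points the divergence per observation is at most $\frac43(w_{i+1}-w_i)^2$. So the corresponding training sets are within total variation distance $1/4$. Also,

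$$\sum_{i<s}\frac1{w_i\sqrt m}\le10+4\log(80K)=:\ell .$$

Put $\varepsilon=1/(9\ell)$. Suppose that for every $i$ the event

$$E_i=\Big\{|T(\hat h)-M(w_i)|\le\frac{\varepsilon}{w_i\sqrt m}\Big\}$$

has probability at least $2/3$ under $P_{w_i}$. Under $P_{w_i}$ the probabilities of $E_i$ and $E_{i+1}$ then add up to more than one, so these events intersect. Hence $|M(w_{i+1})-M(w_i)|\le2\varepsilon/(w_i\sqrt m)$. Summing gives $1/4\le2\varepsilon\ell=2/9$, a contradiction.

There is therefore a grid point $u$ with $M(u)\ge1/8$ and $u\sqrt m\ge1/10$ such that, under $P_u$,

$$\mathbb P\big(\sqrt m\,|A(\hat h)-\bar A|>\varepsilon\big)>\tfrac13.\tag{17}$$

Since $\varepsilon\ge c/\log K$, this proves the variance bound.

*Step 3: coverage.* We work under this $P_u$. For any rule $h$,

$$a_1(x)=\tfrac12+\tfrac12\,\mathbb E[(1-u\theta(X))\,h(X,x)].$$

Antisymmetry gives $\mathbb E[\theta(X)a_1(X)]=T(h)/2$, so $\operatorname{Var}a_1(X)\ge T(h)^2/4$. The distribution of the cases has density at least $1/2$ with respect to the uniform distribution. Together with $0\le a_0,a_1\le1$ this yields

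$$|T(h)|/2\le\sigma(h)\le1.\tag{18}$$

Condition on $\hat h$ and put $b=\sqrt n(A(\hat h)-\bar A)$. Let $0\le\tau\le\tau_0\le1/32$.

If $\sigma(\hat h)<\tau_0$, then $T(\hat h)<1/16$ by (18), so $|b|\ge1/(160\sqrt\kappa)$. Coverage requires

$$|b|\le\sqrt n\,|\hat A-A(\hat h)|+z(S+\tau).$$

By (6) and Markov's inequality this has probability at most $C(\tau_0+n^{-1/4})$. Choose $\tau_0$ and $n_*$ so that this is at most $(1-\alpha)/2$.

If $\sigma(\hat h)\ge\tau_0$, then (7) and (18) bound the conditional coverage by $g(b)+Cn^{-1/3}$.

By (5), in both cases the conditional coverage is at most

$$1-\alpha-c\min(b^2,1)+Cn^{-1/3}.\tag{19}$$

Take expectations and use (17). Since $K\le\sqrt m$, the last term is absorbed into $c/\log^2K$ after enlarging $n_*$. This proves (4).

*Step 4: a single score.* Apply Step 1 to just two of the points, with $d_0=1$ and $K=\sqrt m/16$. Choose $u\in[u_1,u_2]$ with $M(u)=1/4$. For a single score, $T(\hat h)\in\{-1/2,0,1/2\}$. Hence $\sqrt m\,|A(\hat h)-\bar A|\ge1/40$ always. Step 3 applies at this $u$, and (19) gives the last assertion. □

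## B Proof for Section 4

**Proof of Proposition 1.** Let $X=(X^{(1)},X^{(2)})$ be uniform on $\{-1,1\}\times\{1,\dots,d\}$, and let

$$\mathbb P(I=1\mid X)=\tfrac12(1+uX^{(1)}),\qquad 0\le u\le\tfrac12.$$

Let $\mathcal F$ consist of $f_0(x)=x^{(1)}$ and all $\{0,1\}$-valued functions of $x^{(2)}$. The AUC of $f_0$ is $1/2+u/2$, and every other member has AUC $1/2$.

The training AUC of $f_0$ is $1/2+u/2+O_P(m^{-1/2})$, uniformly in $u$. The best training AUC among the other scores is $1/2+\Theta/2$, where $\Theta$ is the total variation distance between the empirical distributions of $X^{(2)}$ among cases and among controls.

With probability tending to one, both groups have at least $m/3$ members. Given such labels, each of the $d$ differences of cell frequencies has mean absolute value of order $(md)^{-1/2}$, by comparison of its second and fourth moments. So the conditional mean of $\Theta$ is of order $\sqrt{d/m}$. Its conditional variance is $O(1/m)$ by the Efron–Stein inequality.

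The probability of selecting $f_0$ therefore tends to zero at $u=c\sqrt{d/m}$, for small $c$, and to one at $u=1/2$. It is continuous in $u$, so for large $m$ it equals $1/2$ at some intermediate value. At that value,

$$|A(\hat h)-\bar A|=u/4\ge \tfrac c4\sqrt{d/m}$$

almost surely. By Lemma 1, both $\hat A-A(\hat h)$ and the length of $CI_\tau$ are $O_P(n^{-1/2})$. As $d\to\infty$, the coverage tends to zero. □

## References

[1] Ailon, N., Mohri, M.: Preference-based learning to rank. Mach. Learn. **80**, 189–211 (2010)

[2] Austern, M., Zhou, W.: Asymptotics of cross-validation. arXiv:2001.11111

[3] Bayle, P., Bayle, A., Janson, L., Mackey, L.: Cross-validation confidence intervals for test error. Adv. Neural Inf. Process. Syst. **33** (2020). arXiv:2007.12671

[4] Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)

[5] Cesa-Bianchi, N., Shamir, O.: Efficient online learning via randomized rounding. Adv. Neural Inf. Process. Syst. **24** (2011)

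[6] Chatterjee, S.: A new perspective on least squares under convex constraint. Ann. Stat. **42**, 2340–2381 (2014)

[7] Clémençon, S., Lugosi, G., Vayatis, N.: Ranking and empirical minimization of U-statistics. Ann. Stat. **36**, 844–874 (2008)

[8] DeLong, E., DeLong, D., Clarke-Pearson, D.: Comparing the areas under two or more correlated receiver operating characteristic curves: A nonparametric approach. Biometrics **44**, 837–845 (1988)

[9] Escanciano, J.C., Terschuur, J.R.: Debiased machine learning U-statistics. arXiv:2206.05235

[10] Hornik, K.: Approximation capabilities of multilayer feedforward networks. Neural Netw. **4**, 251–257 (1991)

[11] Kampf, J., Vogel, L.H., Dykun, I., Rassaf, T., Mahabadi, A.A.: A new confidence interval based on the theory of U-statistics for the area under the curve. Mod. Stoch. Theory Appl. **13**, 57–82 (2026)

[12] Luo, Y., Barber, R.F.: The limits of assumption-free tests for algorithm performance. arXiv:2402.07388

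[13] Nadeau, C., Bengio, Y.: Inference for the generalization error. Mach. Learn. **52**, 239–281 (2003)

[14] Rakhlin, A., Shamir, O., Sridharan, K.: Relax and randomize: From value to algorithms. Adv. Neural Inf. Process. Syst. **25** (2012)

[15] Ridgway, J., Alquier, P., Chopin, N., Liang, F.: PAC-Bayesian AUC classification and scoring. Adv. Neural Inf. Process. Syst. **27** (2014)

[16] Soloff, J.A., Barber, R.F., Willett, R.: Bagging provides assumption-free stability. J. Mach. Learn. Res. **25** (2024)

[17] Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)

[18] van de Geer, S., Wainwright, M.J.: On concentration for (regularized) empirical risk minimization. Sankhya A **79**, 159–200 (2017)

[19] Williamson, B.D., Gilbert, P.B., Simon, N.R., Carone, M.: A general framework for inference on algorithm-agnostic variable importance. J. Am. Stat. Assoc. **118**, 1645–1658 (2023)
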